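# Computing near-optimal adaptive basestock levels under polyhedral demand uncertainty

Claude

*Autonomous unpublished manuscript*

**Abstract**

This paper studies the min-max control of a single buffer when the demand vector may be any point of a given polytope and each order may depend on all past demands. We assume zero leadtime, backlogging, linear costs with no speculative motive, and no initial surplus. Our guarantees depend on a carry-over index $\rho\ge1$, which equals 1 when surplus stock cannot outlast the following period. We give randomized algorithms that come within a factor $(1+\epsilon)\rho$ of the best of all policies in quasi-polynomial time, and within $O(\rho\log N)$ in polynomial time, where $N$ inequalities describe the polytope. For every fixed $\rho>1$, it is NP-hard to approximate the optimal cost within $\rho-\epsilon$. Even when $\rho=1$, affine policies and time-dependent basestock policies can lose a factor polynomial in the horizon.

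## 1 Introduction

In this paper we compute ordering policies that are nearly optimal among *all* policies when demand is known only to lie in a polytope.

Our model is the basic inventory problem of Bienstock and Özbay [BO05]. There are $T$ periods. The stock at the start of period $t$ is $x_t$, a negative value being a backlog, and $x_1$ is given. Period $t$ has three steps:

(a) The decision maker orders $u_t\ge0$ units, at unit cost $c_t\geq 0$.

(b) The adversary reveals a demand $d_t$, and the stock becomes $x_{t+1}=x_t+u_t-d_t$.

(c) The decision maker pays $\max\{h_tx_{t+1},-b_tx_{t+1}\}$, where $h_t,b_t\ge0$.

We also allow a terminal credit $c_{T+1}x_{T+1}$; in [BO05], $c_{T+1}=0$. The vector $d$ must belong to an uncertainty set $\mathcal D$. A *policy* $\pi$ chooses each $u_t$ as an arbitrary function of $d_1,\dots,d_{t-1}$. We are interested in

$$\mathrm{OPT}=\inf_\pi\ \sup_{d\in\mathcal D}\ \mathit{cost}(\pi,d).\tag{1}$$

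The algorithms of [BO05] optimize over static plans and constant basestock levels, for particular sets $\mathcal D$. For general polytopes the outlook there is negative: by Theorem 6.1 of [BO05], the cost of the best basestock level cannot be approximated within any constant factor unless P = NP. One would expect (1) to be harder still, since the decision maker must now learn from past demands what the adversary can do next. We show that, in an important range of cases, it is much easier.

We make three assumptions.

**(A1)** $\mathcal D\subseteq\mathbb R^T_+$ is the projection of a nonempty rational polytope $Q$, given by linear equations and $N\ge2$ inequalities.

**(A2)** There is no speculative motive. That is, the *net costs*
$$\hat h_t=h_t+c_t-c_{t+1},\qquad \hat b_t=b_t-c_t+c_{t+1}$$
are nonnegative.

**(A3)** There is no initial surplus: $x_1\le d_1$ for all $d\in\mathcal D$.

The polytope need not be symmetric, monotone, or a product over periods. Costs may vary over time, and the ratios $b_t/h_t$ are unrestricted.

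Write $d[s,t]=d_s+\dots+d_t$ and $a^+=\max\{a,0\}$.

**Definition 1.1** *The carry-over index $\rho$ is the least number $\rho\geq 1$ such that, for every period $s$ and all $d,d'\in\mathcal D$ that agree before period $s$,*

$$\sum_{t=s}^T\hat h_t\,\big(d'_s-d[s,t]\big)^+\ \le\ \rho\,\hat h_s\,(d'_s-d_s)^+.\tag{2}$$

*If there is no such number, $\rho=\infty$.*

Suppose we stock for demand $d'_s$ and $d$ occurs instead. Then $\rho$ bounds the lifetime holding cost of the surplus, relative to its cost in the first period. We have $\rho=1$ whenever the range of each $d_t$ is no larger than the least value of $d_{t+1}$.

As an example, let all demands lie within $(1\pm\theta)\mu$, subject to any further linear constraints. If $\theta\le1/3$ then $\rho=1$. If the net holding costs are equal, then
$$\rho\le\sum_{j\ge0}\Big(1-j\,\frac{1-\theta}{2\theta}\Big)^+,$$
which is $1.25$ for $\theta=0.4$ and $1.5$ for $\theta=0.5$. These bounds do not depend on $T$.

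### 1.1 Prior work

Bertsimas and Thiele [BT06] introduced risk budgets to inventory theory and solved a conservative static approximation. Ben-Tal et al. [BGNV05] optimized over policies that are affine in past demands. Bertsimas, Iancu and Parrilo [BIP10] proved that affine policies are optimal when $\mathcal D$ is a box. Dynamic programming applies when the history can be summarized in a few numbers. For a general polytope no such summary is available.

Guarantees for more general sets concern covering problems. El Housni, Foussoul and Goyal [EFG21] obtain a polylogarithmic factor for two stages and packing uncertainty sets. For many stages and $m$ uncertain parameters, Thomä, Walther and Schiffer [TWS22] obtain a factor $O(\sqrt m)$ for general sets. Both works assume that smaller demands are never worse, which excludes holding costs. We know of no earlier subexponential algorithm that solves (1) over general polytopes within a polylogarithmic factor, even when $\rho=1$.

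Our tools come from several sources.

- The passage to net costs is classical [V65]. Charging a surplus to the period that created it follows Levi, Pál, Roundy and Shmoys [LPRS07].
- Building a forecaster from conditional expectations over coin tosses goes back to Cover [C65]; see also [CFH+97, CS11, RSS12]. Lemma 3.2 with penalty $m=0$ is a version of that idea. Attias et al. [AHK+23] characterize the optimal loss of realizable online regression within a factor 2, without an efficient algorithm.
- Penalties for anticipation are standard in stochastic programming [RW76, BSS10]. Daryalal, Bodur and Luedtke [DBL20] restrict them to a span of basis functions.
- The noise operator and its effect on high degrees are standard [O14]. The entropy estimate in Lemma 4.4 is of the kind used in [IMR14].

### 1.2 Results in this paper

**Theorem 1.2** *Assume (A1)–(A3) and $\rho<\infty$, and let $0<\epsilon,\gamma\le1/2$. There is a randomized algorithm that, with probability at least $1-\gamma$, returns a number $U$ and a deterministic policy $\pi$ with*

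$$U/\alpha\ \le\ \mathrm{OPT}\ \le\ \sup_{d\in\mathcal D}\mathit{cost}(\pi,d)\ \le\ \rho\,U.$$

*Either of the following can be achieved.*

*(a) $\alpha=1+\epsilon$, in time $(T/\epsilon)^{O(\epsilon^{-1}\log(T/\epsilon))}$ times a polynomial in the input size and $1/\gamma$.*

*(b) $\alpha=O(\log N)$, in time polynomial in the input size and $1/\gamma$.*

*Each order of $\pi$ is computed within the same time bound. The theorem also holds when cost is replaced by regret against a decision maker who knows $d$ in advance.*

The algorithm does not need to know $\rho$. When $\rho=1$, part (a) is an approximation scheme for (1) over every polytope. The next theorem puts this in context.

**Theorem 1.3** *The following hold for instances satisfying (A1)–(A3) with $x_1=0$ and all $c_t=0$.*

*(a) For every fixed rational $\rho_0>1$ and $0<\epsilon<\rho_0-1$, it is NP-hard to approximate OPT within a factor $\rho_0-\epsilon$ on instances with $\rho\le\rho_0$.*

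*(b) When $\rho=1$, it is #P-hard to compute OPT exactly.*

*(c) When $\rho=1$, it is NP-hard to approximate the cost of the best constant basestock level within any constant factor.*

*(d) There are instances with $\rho=1$ and $N=2T+1$ on which every affine policy, and every basestock policy with preset levels $\sigma_1,\dots,\sigma_T$, costs $\Omega(\sqrt{T/\log T})\cdot\mathrm{OPT}$.*

Thus $\rho$ is the exact threshold for approximating OPT in quasi-polynomial time, unless NP has randomized quasi-polynomial algorithms. Part (c) shows that the negative result of [BO05] persists where we have an approximation scheme. Part (d) shows that a new class of policies is needed.

The argument has three steps.

(i) If surplus stock may be returned, the adversary loses nothing by reacting only to independent coin tosses, whose biases are the newsvendor fractiles. This turns the min-max problem into a linear program, though one of exponential size.

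(ii) Every dual solution of this program yields order-up-to levels, with a guarantee that holds on every demand path. The levels are affine in past demands, with coefficients that depend on the past pattern of shortages.

(iii) Dual solutions that are polynomials of logarithmic degree in the coins are nearly optimal. Degree one loses a factor $O(\log N)$.

In particular, we never have to find the worst demand vector for a given policy. That nonconvex problem takes nearly all the running time in the risk budgets experiments of [BO05].

Section 2 reduces (1) to the problem with returns, and Section 3 gives the duality. Sections 4 and 5 prove Theorem 1.2, Section 6 proves Theorem 1.3, and Section 7 contains extensions.

## 2 The relaxed problem

### 2.1 Allowing returns

Substituting $u_t=x_{t+1}-x_t+d_t$ gives

$$\mathit{cost}(\pi,d)=\ell(d)+\sum_{t=1}^T\mathcal W_t(x_{t+1}),\tag{3}$$

where
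$$\ell(d)=\sum_tc_td_t-c_1x_1,\qquad \mathcal W_t(z)=\max\{\hat h_tz,-\hat b_tz\}.$$
By (A2) and (A3), every term in (3) is nonnegative. A decision maker who knows $d$ pays exactly $\ell(d)$, so regret is obtained by replacing $\ell$ with 0. From now on we use only that $\ell$ is affine and nonnegative on $\mathcal D$.

A *rule* chooses a real number $\sigma_t$ as a function of $d_1,\dots,d_{t-1}$, for each $t$. The *relaxed problem* is

$$V=\inf_\sigma\ \sup_{d\in\mathcal D}\Big\{\ell(d)+\sum_t\mathcal W_t(\sigma_t-d_t)\Big\}.\tag{4}$$

Let $[\underline d_t,\overline d_t]$ be the range of $d_t$ over the points of $\mathcal D$ that agree with the observed demands $d_1,\dots,d_{t-1}$. Two linear programs compute it.

**Lemma 2.1** *We have $V\le\mathrm{OPT}$. A rule with worst-case cost at most $U$ in (4) yields a policy with worst-case cost at most $\rho U$.*

*Proof.* A policy defines the rule $\sigma_t=x_t+u_t$, which has the same cost.

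Conversely, given a rule, move each $\sigma_t$ to the nearest point of $[\underline d_t,\overline d_t]$. This increases no term of (4). Then order $u_t=(\sigma_t-x_t)^+$. Since $x_1\le\sigma_1$, induction gives

$$x_{t+1}=\max_{s\le t}\big(\sigma_s-d[s,t]\big).$$

The backlog at the end of period $t$ is therefore at most $(d_t-\sigma_t)^+$. The total holding cost is at most
$$\sum_s\sum_{t\ge s}\hat h_t\big(\sigma_s-d[s,t]\big)^+.$$
By convexity, $\sigma_s=d'_s$ for some $d'\in\mathcal D$ that agrees with $d$ before $s$. So (2) bounds the inner sum by $\rho\hat h_s(\sigma_s-d_s)^+$. Now use (3). ■

Until Section 6 we work only with (4), and we drop the hats from the net costs. Problem (4) makes sense for any polytope in $\mathbb R^T$, nonnegative or not.

### 2.2 A normal form

Fix $0<\epsilon\le1/2$, and put $\kappa=T/\epsilon$ and $R=4T^2$. Let $|\cdot|$ be the Euclidean norm and $\mathbb B$ its unit ball. A relaxed problem is in *normal form* if:

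**(N1)** Each period is either *idle*, meaning $h_t=b_t=0$, or *active*, meaning $h_t,b_t>0$ and $1/\kappa\le h_t/b_t\le\kappa$.

**(N2)** $\mathbb B\subseteq\mathcal D\subseteq R\,\mathbb B$.

**(N3)** The largest of $\ell(0)$ and the numbers $2h_tb_t/(h_t+b_t)$, for $t$ active, equals 1.

**Lemma 2.2** *In polynomial time we can either solve (4), or construct a number $\omega>0$ and a problem in normal form with at most $T$ periods and $N$ inequalities, having the following properties. Its value is at most $V/\omega$. Any rule for it with worst-case cost at most $U$ yields a rule for (4) with worst-case cost at most $(1+\epsilon)\omega U$.*

*Proof.* First replace $h_t$ by $\min\{h_t,\kappa b_t\}$ and $b_t$ by $\min\{b_t,\kappa h_t\}$. This gives (N1) and does not increase the value.

Let $\tilde\sigma$ be a rule with worst-case cost at most $U'$ for the reduced costs. Use $\sigma_t=\overline d_t$ if $b_t>\kappa h_t$, use $\sigma_t=\underline d_t$ if $h_t>\kappa b_t$, and use $\sigma_t=\tilde\sigma_t$ otherwise. In the first case the adversary could have chosen $\overline d_t$, so $\kappa h_t(\overline d_t-\tilde\sigma_t)^+\le U'$. The true cost of the period is thus

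$$h_t(\overline d_t-d_t)\le h_t(\tilde\sigma_t-d_t)^++U'/\kappa.$$

The second case is symmetric. The total increase is at most $TU'/\kappa=\epsilon U'$.

Next delete each period whose demand is an affine function of earlier demands on $\mathcal D$. In such a period $\sigma_t=d_t$ can be achieved at no cost. If no period remains, we are done. Otherwise $\mathcal D$ is now full-dimensional.

By [GLS93, Theorem 4.6.1], we can find in polynomial time an ellipsoid inside $\mathcal D$ whose dilation by $(T+1)\sqrt T$ about its center contains $\mathcal D$. Take a Cholesky factorization of its matrix, rounding the square roots down by at most a factor 2. We get a rational vector $d^0$ and a rational lower triangular matrix $L$, with positive diagonal, such that
$$\mathbb B\subseteq L^{-1}(\mathcal D-d^0)\subseteq R\,\mathbb B.$$

Write $d=d^0+Lz$. Observing $d_1,\dots,d_t$ is the same as observing $z_1,\dots,z_t$. A level $\sigma'_t$ for $z_t$ corresponds to the level
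$$\sigma_t=d^0_t+\sum_{r<t}L_{tr}z_r+L_{tt}\sigma'_t,$$
and then $\sigma_t-d_t=L_{tt}(\sigma'_t-z_t)$. So the problem in $z$, with $h_t,b_t$ multiplied by $L_{tt}$, is equivalent and satisfies (N1) and (N2).

Finally, divide $\ell$ and all costs by the maximum $\omega$ in (N3). If this maximum is zero, then every period is idle and $\ell\equiv0$, and the rule above has cost zero. ■

## 3 An exact dual

In this section we assume only that $h_t$ and $b_t$ are both positive or both zero, for each $t$.

Let $\xi_1,\dots,\xi_T$ be independent random variables, which we call *coins*. In an idle period $\xi_t=0$. In an active period

$$\xi_t=\begin{cases}b_t&\text{with probability }h_t/(h_t+b_t),\\-h_t&\text{with probability }b_t/(h_t+b_t).\end{cases}$$

Then $\mathbf E\xi_t=0$, and $\mathcal W_t(\sigma_t-d_t)$ is the maximum of $\xi_t(d_t-\sigma_t)$ over the possible values of $\xi_t$. Let $\Omega$ be the set of possible vectors $\xi$, and let $\mathbf E_t$ denote expectation given $\xi_1,\dots,\xi_t$.

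### 3.1 The adversarial problem

A *strategy* is a map $f:\Omega\to\mathcal D$. Its *payoff* is

$$P(f)=\mathbf E\,[\,\ell(f)+\xi\cdot f\,].$$

The strategy is *nonanticipative* if each coordinate $f_t$ depends only on $\xi_1,\dots,\xi_t$.

**Lemma 3.1** *If $f$ is nonanticipative, then $P(f)\le V$.*

*Proof.* Play the demands $f(\xi)$ against any rule. The cost is at least $\ell(f)+\sum_t\xi_t(f_t-\sigma_t)$. The level $\sigma_t$ depends only on $\xi_1,\dots,\xi_{t-1}$, so $\mathbf E[\xi_t\sigma_t]=0$. The expected cost is therefore at least $P(f)$. ■

### 3.2 The decision maker's problem

A *penalty* is a map $m:\Omega\to\mathbb R^T$ with $\mathbf E_tm_t=0$ for every $t$. Put

$$F_m(\xi)=\max_{d\in\mathcal D}\big\{\ell(d)+(\xi-m(\xi))\cdot d\big\},\qquad\Phi(m)=\mathbf EF_m.$$

Each value $F_m(\xi)$ is computed by one linear program, and $\Phi$ is convex. Define

$$G_t=\mathbf E_tF_m+\sum_{r<t}d_r\,\mathbf E_tm_r,\qquad y_t=\frac{G_t\big|_{\xi_t=b_t}-G_t\big|_{\xi_t=-h_t}}{h_t+b_t},\tag{5}$$

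with $y_t=0$ in idle periods. The number $y_t$ is a function of $\xi_1,\dots,\xi_{t-1}$ and $d_1,\dots,d_{t-1}$.

The decision maker does not toss the coins. Their values are read off from past shortages.

**Lemma 3.2** *Let $m$ be a penalty and $\eta\ge0$. In period $t$, using the values $\xi_1,\dots,\xi_{t-1}$ recorded so far, choose any $\sigma_t$ with $(h_t+b_t)|\sigma_t-y_t|\le\eta$. Then record $\xi_t=b_t$ if $d_t>\sigma_t$, and $\xi_t=-h_t$ otherwise. For every $d\in\mathcal D$, the cost of this rule is at most $\Phi(m)+T\eta$.*

*Proof.* Fix $d\in\mathcal D$ and let $G(\xi)=F_m(\xi)+m(\xi)\cdot d$. Since $\mathbf E_tm_r=0$ for $r\ge t$, we have $G_t=\mathbf E_tG$. Thus $G_t$ is a martingale with $G_0=\Phi(m)$ and $G_T=G$.

A function of $\xi_t$ with mean zero is a multiple of $\xi_t$, so $G_t-G_{t-1}=\xi_ty_t$. By the definition of $F_m$, for *every* $\xi\in\Omega$,

$$\Phi(m)+\sum_t\xi_ty_t=G(\xi)\ \ge\ \ell(d)+\xi\cdot d.$$

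Apply this to the recorded vector, for which $\mathcal W_t(\sigma_t-d_t)=\xi_t(d_t-\sigma_t)$. The cost is at most
$$\Phi(m)+\sum_t\xi_t(y_t-\sigma_t)\le\Phi(m)+T\eta.\qquad■$$

Give the maps $\Omega\to\mathbb R^T$ the inner product $\mathbf E[f\cdot g]$, with norm $\|\cdot\|$. The orthogonal projection $A$ onto the space of penalties is
$$(Af)_t=f_t-\mathbf E_tf_t.$$
A strategy is nonanticipative exactly when $Af=0$.

**Theorem 3.3** *We have*
$$V=\max\{P(f):f\text{ a nonanticipative strategy}\}=\min\{\Phi(m):m\text{ a penalty}\}.$$
*For a minimizing penalty, the rule $\sigma_t=y_t$ is optimal in (4).*

*Proof.* The maximum is a feasible, bounded linear program. Dualizing its constraint $Af=0$ shows that it equals
$$\min_m\ \max_{f:\Omega\to\mathcal D}\ \{P(f)-\mathbf E[m\cdot f]\}=\min_m\Phi(m).$$
By Lemmas 3.1 and 3.2, $V$ lies between these two equal numbers. ■

## 4 Penalties of low degree

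We now assume normal form. By (N3), $\mathbf E|\xi_t|\le1$ for all $t$. Since $\ell\ge0$ on $\mathbb B$, the gradient of $\ell$ has norm at most $\ell(0)\le1$. Hence

$$V\ge1,\qquad P(f)\le1+R+RT\le3RT\ \text{ for every strategy }f.\tag{6}$$

For the first inequality, apply Lemma 3.1 to $f=0$ and to $f=\operatorname{sign}(\xi_t)e_t$, where $e_t$ is the $t$-th unit vector.

For a set $S$ of active periods, let
$$\chi_S=\prod_{r\in S}\frac{\xi_r}{\sqrt{h_rb_r}}.$$
These functions form an orthonormal basis for the real functions on $\Omega$. The penalties are spanned by the maps $\chi_Se_t$ for which $S$ contains a period later than $t$. Let $M_k$ be the span of those with $|S|\le k$, and let $A_k$ be the orthogonal projection onto $M_k$. Put

$$\delta=\Big(\frac{\epsilon^3}{RT(1+\kappa)}\Big)^{1/2},\qquad\Lambda=\frac{6RT}\delta,\qquad U_k=\min\{\Phi(m):m\in M_k,\ \|m\|\le\Lambda\}.$$

Our goal is to bound $U_k$ in terms of $V$.

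**Lemma 4.1** *There is a strategy $f$ with $P(f)\ge U_k$ and $\|A_kf\|\le\delta/2$.*

*Proof.* The minimax theorem, applied to $P(f)-\mathbf E[m\cdot f]$, gives
$$U_k=\max_f\,\{P(f)-\Lambda\|A_kf\|\}.$$
Take a maximizer $f$. Since $U_k\ge V>0$, (6) gives $\Lambda\|A_kf\|\le3RT$. ■

This strategy may depend strongly on future coins, through its terms of high degree. We first show that a small dependence can be removed, and then give two ways to make the dependence small.

### 4.1 Removing a small amount of anticipation

**Lemma 4.2** *If $g$ is a strategy with $\|Ag\|\le\delta$, then $P(g)\le(1+2\epsilon)V$.*

*Proof.* Let $z^t=\mathbf E_tg$, which lies in $\mathcal D$. Let $w^t$ be the vector $z^t-z^{t-1}$ with coordinates $t,\dots,T$ replaced by zero. Then $p^t=w^1+\dots+w^t$ is a martingale with $p^0=0$ and $p^T=Ag$.

Let $\tau$ be the first $t\in\{0,\dots,T-1\}$ such that, given $\xi_1,\dots,\xi_t$, some possible value of $\xi_{t+1}$ makes $|p^{t+1}|>\epsilon$. If there is none, let $\tau=T$. This is a stopping time, and $|p^\tau|\le\epsilon$. Each possible value of a coin has probability at least $1/(1+\kappa)$. By Doob's inequality,

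$$\Pr(\tau<T)\le(1+\kappa)\Pr\big(\max_t|p^t|>\epsilon\big)\le\frac{(1+\kappa)\delta^2}{\epsilon^2}=\frac\epsilon{RT}.$$

Define

$$v=z^\tau-p^\tau=z^0+\sum_t\mathbf 1_{\{\tau\ge t\}}\,(z^t-z^{t-1}-w^t).$$

The $t$-th summand vanishes in the coordinates before $t$, so $v_r$ depends only on $\xi_1,\dots,\xi_r$. Moreover $v\in\mathcal D+\epsilon\mathbb B\subseteq(1+\epsilon)\mathcal D$. Hence $v/(1+\epsilon)$ is a nonanticipative strategy.

We have $\mathbf Ev=\mathbf Eg$. The event $\{\tau\ge t\}$ is determined by $\xi_1,\dots,\xi_{t-1}$, so

$$\mathbf E[\xi_tv_t]=\mathbf E[\mathbf 1_{\{\tau\ge t\}}\xi_tg_t]\ \ge\ \mathbf E[\xi_tg_t]-R\Pr(\tau<t)\,\mathbf E|\xi_t|\ \ge\ \mathbf E[\xi_tg_t]-\epsilon/T.$$

Using Lemma 3.1 and $\ell(0)\ge0$,

$$(1+\epsilon)V\ \ge\ (1+\epsilon)P\big(v/(1+\epsilon)\big)\ \ge\ P(g)-\epsilon.$$

Since $V\ge1$, the result follows. ■

### 4.2 Logarithmic degree

**Lemma 4.3** *If $k\ge\epsilon^{-1}\ln(2R/\delta)$, then $U_k\le\dfrac{1+2\epsilon}{1-\epsilon}\,V$.*

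*Proof.* Take $f$ from Lemma 4.1. Obtain $\xi'$ from $\xi$ by tossing each coin afresh with probability $\epsilon$, independently. Let $g(\xi)=\mathbf E[f(\xi')\mid\xi]$. By convexity of $\mathcal D$, this is a strategy.

The operation multiplies the coefficient of $\chi_S$ by $(1-\epsilon)^{|S|}$. Therefore

$$\|Ag\|\le\|A_kf\|+(1-\epsilon)^k\|f\|\le\delta/2+e^{-\epsilon k}R\le\delta.$$

The payoff involves only the coefficients of degree zero and one, and

$$P(g)=\ell(\mathbf Ef)+(1-\epsilon)\,\mathbf E[\xi\cdot f]\ \ge\ (1-\epsilon)P(f).$$

Now apply Lemma 4.2. ■

### 4.3 Degree one

**Lemma 4.4** *We have $U_1\le4\,(1+2\ln2N)(1+2\epsilon)\,V$.*

*Proof.* Take $f$ from Lemma 4.1 with $k=1$. We will keep only the linear part of $f$, scale it down, and stop it before it leaves the polytope.

The set $\mathcal D$ is an affine image of $Q$. Lift $f$ to a map $\bar f:\Omega\to Q$, and write the inequalities of $Q$ as $s_i\ge0$. All points constructed below lie in the affine hull of $Q$, so we may ignore any $s_i$ that vanishes on $Q$. Scale the others so that $\max_Qs_i=1$. Averaging their maximizers gives a point $z^*\in Q$ with $s_i(z^*)\ge1/N$ for all $i$.

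Put $v=(\bar f+z^*)/2$ and $\bar v=\mathbf Ev$. Then $\varphi_i=s_i(v)/s_i(\bar v)$ has mean 1 and takes values in $[0,2N]$.

If $\mathbf E[\xi_tf_t]>0$, define
$$\Delta^t=\mathbf E[v\mid\xi_t]-\bar v,\qquad X_{it}=\mathbf E[\varphi_i\mid\xi_t]-1.$$
Otherwise set both to zero. For fixed $i$, the variables $X_{it}$ are independent, have mean zero, and are at least $-1$.

Regard $\varphi_i$ as a probability density. The relative entropy of a distribution with respect to a product measure is at least the sum of the relative entropies of its marginals. So

$$\sum_t\mathbf E\big[(1+X_{it})\ln(1+X_{it})\big]\le\mathbf E[\varphi_i\ln\varphi_i]\le\ln2N.$$

For $x\ge-1$ we have
$$e^{-x}-1+x\le(1+x)\ln(1+x)-x.$$
Indeed, both sides and their first derivatives vanish at 0, and $e^{-x}\le1/(1+x)$ for $x>-1$. It follows that
$$\mathbf Ee^{-X_{it}}\le1+\mathbf E[(1+X_{it})\ln(1+X_{it})],$$
and by independence, $\mathbf E\exp(-\sum_tX_{it})\le2N$.

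Put $\lambda=2\ln2N$. Let $\tau$ be the first $t$ such that $\sum_{r\le t}X_{ir}<-\lambda$ for some $i$, with $\tau=T$ if there is none. Doob's inequality and a union bound give
$$\Pr(\tau<T)\le N\cdot2Ne^{-\lambda}=1/2.$$
Define

$$\bar g=\bar v+\frac1{\lambda+1}\sum_{t\le\tau}\Delta^t.$$

Since $X_{it}\ge-1$, we have $\sum_{t\le\tau}X_{it}\ge-\lambda-1$. Hence
$$s_i(\bar g)=s_i(\bar v)\Big(1+\frac{1}{\lambda+1}\sum_{t\le\tau}X_{it}\Big)\ge0.$$
Thus $\bar g\in Q$, and its image $g$ in $\mathcal D$ is a strategy.

The terms $\mathbf 1_{\{\tau\ge t\}}\Delta^t$ are martingale differences. So $\mathbf E\bar g=\bar v$, which gives $\ell(\mathbf Eg)\ge\ell(\mathbf Ef)/2$. Only the $t$-th term is correlated with $\xi_t$, so

$$\mathbf E[\xi_tg_t]=\frac{\Pr(\tau\ge t)}{2(\lambda+1)}\,\big(\mathbf E[\xi_tf_t]\big)^+.$$

Therefore $P(g)\ge P(f)/(4(\lambda+1))$.

Finally, $(Ag)_r$ is the sum of the contributions to $g_r$ from the terms with $t>r$. These are orthogonal, and the $t$-th has second moment at most $(\mathbf E[\chi_{\{t\}}f_r])^2$. Hence $\|Ag\|\le\|A_1f\|\le\delta$, and Lemma 4.2 applies. ■

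## 5 The algorithm

Let $\nu\le(T+1)^k$ be the number of sets of at most $k$ active periods.

**Algorithm 5.1** (for a relaxed problem in normal form and a degree $k$)

1. **Optimization.** Run projected stochastic subgradient descent on $\Phi$ over $\{m\in M_k:\|m\|\le\Lambda\}$, starting from 0, for $J=\lceil\nu\,(2\Lambda R/\epsilon\gamma)^2\rceil$ steps. Let $m$ be the average iterate.

2. **Sampling.** Draw independent coin vectors $\xi^{(1)},\dots,\xi^{(K)}$, with $K$ as specified below. They define the estimates
$$\tilde F_t(\xi_1,\dots,\xi_t)=\frac1K\sum_{j=1}^KF_m\big(\xi_1,\dots,\xi_t,\xi^{(j)}_{t+1},\dots,\xi^{(j)}_T\big).$$

3. **Output.** Return the number $\tilde F_0+2\epsilon$ and the rule of Lemma 3.2 in which $\sigma_t$ is computed from (5), with $\tilde F_t$ in place of $\mathbf E_tF_m$.

The terms $\mathbf E_tm_r$ in (5) are computed exactly, by deleting from $m_r$ every $\chi_S$ that involves a period after $t$. The estimates $\tilde F_t$ are evaluated only when needed.

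*Proof of Theorem 1.2.* Bring (4) to normal form by Lemma 2.2, and run Algorithm 5.1.

A subgradient in Step 1 is obtained by drawing $\xi$ and finding a maximizer $d^*$ for $F_m(\xi)$. Its coordinate along $\chi_Se_t$ is $-\chi_S(\xi)d^*_t$, so its squared norm has mean at most $\nu R^2$. The standard bound for this method [NJLS09], with constant step size, gives
$$\mathbf E[\Phi(m)]-U_k\le\Lambda R\sqrt{\nu/J}\le\epsilon\gamma/2.$$
By Markov's inequality, $\Phi(m)\le U_k+\epsilon$ with probability at least $1-\gamma/2$.

On $\Omega$ we have $|\xi_t|\le1+\kappa$ and $\chi_S^2\le\kappa^k$ for $|S|\le k$. Thus

$$|F_m|\le C:=1+R+RT(1+\kappa)+R\Lambda\sqrt{\nu\kappa^k}.$$

Take $K=\lceil8(CT/\epsilon)^2\ln(2^{T+3}/\gamma)\rceil$. There are fewer than $2^{T+1}$ prefixes $(\xi_1,\dots,\xi_t)$. By Hoeffding's inequality, with probability at least $1-\gamma/2$,
$$|\tilde F_t-\mathbf E_tF_m|\le\epsilon/(2T)$$
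holds for all of them at once.

Suppose both events occur. Lemma 3.2 applies with $\eta=\epsilon/T$. On every $d\in\mathcal D$, the returned rule therefore costs at most

$$\Phi(m)+\epsilon\ \le\ \tilde F_0+2\epsilon\ \le\ U_k+4\epsilon V.$$

For (a), take $k=\lceil\epsilon^{-1}\ln(2R/\delta)\rceil=O(\epsilon^{-1}\log(T/\epsilon))$. By Lemma 4.3, the right-hand side is $(1+O(\epsilon))V$. For (b), take $k=1$ and $\epsilon=1/2$. By Lemma 4.4, it is $O(\log N)\,V$.

Lemmas 2.2 and 2.1 convert the rule and its bound into the policy $\pi$ and the number $U$. Dividing $\epsilon$ by a constant gives the ratio stated in (a).

The numbers $\nu$, $\Lambda$ and $C$ are at most $(T/\epsilon)^{O(k)}$. This gives the stated bounds on $J$, $K$ and the time. Steps 1 and 2 tolerate additive errors that are inverse polynomial in $J$, $K$ and $C$. Rounding the coefficients of $m$ in the rational basis $(\prod_{r\in S}\xi_r)e_t$ leaves it an exact penalty. So the computation can be done in rational arithmetic with polynomially many bits per number. ■

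## 6 Negative results

In this section we prove Theorem 1.3. We use the following result of Dinur, Guruswami, Khot and Regev [DGKR05, Section 4]. Consider a hypergraph on vertices $1,\dots,n$, with vertex weights $w_v\ge0$ summing to 1. Let $w^*$ be the largest weight of an independent set, that is, a set containing no edge.

> For every $\eta>0$ there is a $q\geq 3$ such that, for hypergraphs whose edges have at most $q$ vertices, it is NP-hard to distinguish $w^*\ge1-\eta$ from $w^*\le\eta$.

Let
$$Y=\Big\{y\in[0,q]^n:\ \sum_{v\in E}y_v\ge q\ \text{ for every edge }E\Big\}.$$
For $y\in Y$, the set $\{v:y_v<1\}$ is independent. Conversely, given an independent set, the vector equal to 0 on it and to $q$ elsewhere lies in $Y$. Hence

$$\max_{y\in Y}\ \sum_vw_v(1-y_v)^+=w^*.\tag{7}$$

### 6.1 The carry-over index is the threshold

*Proof of Theorem 1.3(a).* Use three consecutive periods for each vertex $v$, with the following data.

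| Period | Demand | Holding cost | Backlogging cost |
|---|---|---|---|
| $3v-2$ | $a_v$ | $w_v$ | $\rho_0/\eta$ |
| $3v-1$ | $y_v$ | $(\rho_0-1)w_v$ | $0$ |
| $3v$ | $q$ | $0$ | $0$ |

Here $(a,y)$ ranges over $[0,1]^n\times Y$. The demand $q$ in period $3v$ clears any surplus that appears in (2). It follows that $\rho\le\rho_0$.

Consider the policy that orders up to 1 in the periods $3v-2$ and orders nothing otherwise. It costs
$$\sum_vw_v\big[(1-a_v)+(\rho_0-1)(1-a_v-y_v)^+\big].$$
By (7), $\mathrm{OPT}\le1+(\rho_0-1)w^*$.

Now take any policy. Run it on $a=0$ and the vector $y$ that comes from a heaviest independent set. Suppose that in some period $3v-2$ the stock after ordering is below $1-\eta$. The adversary can then switch to $a_v=1$, which costs more than $\rho_0$.

Otherwise the stock is at least $1-\eta$ at the end of every period $3v-2$. Since orders are nonnegative, the same holds at the end of period $3v-1$ whenever $y_v=0$. In either case we obtain

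$$(1-\eta)\big(1+(\rho_0-1)w^*\big)\ \le\ \mathrm{OPT}\ \le\ 1+(\rho_0-1)w^*.$$

As $\eta\to0$, the ratio between the cases $w^*\ge1-\eta$ and $w^*\le\eta$ tends to $\rho_0$. ■

### 6.2 Instances without carry-over

When $\rho=1$, Lemma 2.1 gives $\mathrm{OPT}=V$.

*Proof of Theorem 1.3(b).* Let $a_1,\dots,a_n,\beta$ be positive integers, and let $M=\max_ta_t$. Take $T=n+1$ and $d_t=1+z_t$, where
$$z_1,\dots,z_n\in[0,1],\qquad 0\le z_{n+1}\le\min\Big\{\beta,\sum_{t\le n}a_tz_t\Big\}.$$
Let $h_t=b_t=M$ for $t\le n$, and $h_T=b_T=1$. Then $\rho=1$.

In Theorem 3.3, it is optimal to take $z_{n+1}$ as large as possible when $\xi_{n+1}>0$, and zero otherwise. Since $M\ge a_t$, it is then optimal to take $z_t=1$ when $\xi_t>0$, and zero otherwise. With $B$ uniform on $\{0,1\}^n$, we get

$$\mathrm{OPT}=\tfrac12nM+\tfrac12\,\mathbf E\min\{\beta,\,a\cdot B\}.$$

The values for $\beta+1$ and $\beta$ differ by $\frac12\Pr(a\cdot B>\beta)$. Computing this probability amounts to counting knapsack solutions, which is #P-hard. ■

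*Proof of Theorem 1.3(c).* Let $d_1=2q$ and $h_1=b_1=1$. For each vertex $v$, let
$$d_{v+1}=2q+1-y_v,\qquad h_{v+1}=0,\qquad b_{v+1}=w_v,$$
where $y\in Y$. All demands lie in $[q+1,2q+1]$, so $\rho=1$. A constant level $\sigma\ge0$ has worst-case cost

$$|\sigma-2q|+\max_{y\in Y}\sum_vw_v(2q+1-y_v-\sigma)^+.$$

By (7), this is at least $w^*$, with equality at $\sigma=2q$. ■

*Proof of Theorem 1.3(d).* Let $T\geq 2$ be a power of 2 and let $H$ be a $T\times T$ Hadamard matrix. Take $h_t=b_t=1$ and
$$\mathcal D=\{3\cdot\mathbf 1+Hz:\|z\|_1\le1\}.$$
This is an affine image of a polytope with $2T+1$ inequalities. All demands lie in $[2,4]$, so $\rho=1$. By Lemma 3.2 with $m=0$ and the usual bound on a maximum of Rademacher sums,

$$\mathrm{OPT}\le\mathbf E\max_j|\xi\cdot He_j|\le\sqrt{2T\ln2T}.$$

Now let $d$ be uniform on the $2T$ vertices of $\mathcal D$. The variables $d_t-3\in\{-1,1\}$ have mean zero and are pairwise orthogonal.

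Under an affine policy, $x_{t+1}+d_t$ is affine in the earlier demands. Hence
$$\mathbf E|x_{t+1}|\ge\mathbf E[(3-d_t)x_{t+1}]=1,$$
and the expected cost is at least $T$.

Under a basestock policy with preset levels, periods $t-1$ and $t$ together cost $|x_t|+|\max\{x_t,\sigma_t\}-d_t|$. This is at least $\min\{2,|\sigma_t-d_t|\}$, whose mean is at least 1. So the expected cost is at least $T/2$. ■

## 7 Extensions

### 7.1 Large initial inventory

When all $c_t$ are zero, (A3) can be dropped at the price of re-running the algorithm.

**Theorem 7.1** *Assume (A1), $\rho<\infty$ and $c_t=0$ for all $t$, and let $x_1$ be arbitrary. For either value of $\alpha$ in Theorem 1.2, there is a randomized policy that runs that algorithm at most $T$ times and, for each $d\in\mathcal D$, pays at most $\alpha\rho\cdot\mathrm{OPT}$ with probability at least $1-\gamma$.*

*Proof.* Start with $t=1$. Solve the relaxed problem for periods $t,\dots,T$, over the demands compatible with the history, with failure probability $\gamma/T$. Let $V_t$ be its value, and let $\sigma_t,\sigma_{t+1},\dots$ be the resulting levels, moved into their ranges as in Lemma 2.1. Order $(\sigma_t-x_t)^+$.

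If $\sigma_t<x_t$ and $d_t\le x_t$, nothing has been ordered, and we start afresh in period $t+1$. Otherwise we keep these levels until the end. If we never keep a set of levels, we pay only the unavoidable cost of holding the initial stock.

Suppose we keep the levels computed in period $t$. If $\sigma_t\ge x_t$, the proof of Lemma 2.1 bounds the cost from $t$ onward by $\alpha\rho V_t$. If $\sigma_t<x_t<d_t$, we pay at most $\mathcal W_t(\sigma_t-d_t)$ and enter period $t+1$ with a backlog, so the same bound holds.

Before period $t$ we paid only the cost $C_t$ of holding the initial stock. Every policy pays at least $C_t$ on this history. Hence $\mathrm{OPT}\ge C_t+V_t$. ■

### 7.2 Advance information

Suppose that signals, such as forecasts or customer commitments, are observed between periods, and that signals and demands lie jointly in a polytope. Each signal can be entered in (4) as an idle period. Theorem 1.2 then holds with $T$ counting both periods and signals. In Definition 1.1 we now compare only paths that agree on everything observed before the order in period $s$. The proof of Lemma 2.1 is unchanged.

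### 7.3 Limitations

Theorem 1.3(a) concerns the optimal cost, and hence policies that come with a cost bound as in Theorem 1.2. We have not shown that it is hard to beat the factor $\rho$ with a policy whose cost remains unknown. We also do not know whether there is a polynomial-time approximation scheme when $\rho=1$.

Our results do not cover positive leadtimes, capacities, setup costs, or nonconvex sets such as the bursty demand model of [BO05]. We have not implemented the algorithms.
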